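\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The hidden convexity of the polar decomposition\\ beyond the Frobenius norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polar factor of a square matrix is a nearest orthogonal matrix in every unitarily invariant norm. In the Frobenius norm, this nearness problem is known to be geodesically weakly-quasi-convex up to rotation angle $\pi$. We ask what happens in the other norms. For the spectral norm, we prove weak-quasi-convexity up to the angle $\rho_*\approx2.4433$ that solves $\rho\sin\rho=\pi/2$ in $(\pi/2,\pi)$, and we show that no larger angle works in all dimensions. For the Schatten $p$-norm, the property holds up to a positive angle independent of the matrix and of its size if and only if $p>1$. In every dimension $n\ge5$, only multiples of the Frobenius norm reach the angle $\pi$.
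\end{abstract}

\section{Introduction}

Every matrix $C\in\R^{n\times n}$ has a polar decomposition
\[
C=X_*A,
\]
with $X_*$ in the orthogonal group $\mathbb O(n)$ and $A$ symmetric positive semidefinite. Fan and Hoffman \cite{FH} proved that $X_*$ solves
\begin{equation}\label{eq:problem}
\min_{X\in\mathbb O(n)}\|C-X\|
\end{equation}
for all unitarily invariant norms at once.

Problem \eqref{eq:problem} is not geodesically convex. Alimisis and Vandereycken \cite{AV} found a substitute for convexity in the Frobenius case. For $f(X)=\|C-X\|_F^2$, their result reads
\begin{equation}\label{eq:AV}
\ip{\operatorname{grad}f(X)}{-\log_X(X_*)}\ge\frac{1+\cos r}{2}\,\big(f(X)-f(X_*)\big),
\end{equation}
whenever the largest rotation angle $r$ of $X_*^TX$ is less than $\pi$. An inequality of this type is called weak-quasi-convexity. It implies that the residual never grows as one travels to $X_*$ along the shortest geodesic.

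The minimizer $X_*$ does not depend on the norm, so it is natural to ask whether \eqref{eq:AV} does. We show that it does, and we determine how.
\begin{itemize}
\item In the spectral norm, weak-quasi-convexity holds for all $r<\rho_*$, where $\rho_*\approx2.4433$ is the root of
\[
\rho\sin\rho=\frac\pi2,\qquad \frac\pi2<\rho<\pi.
\]
Beyond $\rho_*$, even monotonicity of the residual fails in large dimensions (Theorems \ref{thm:spectral} and \ref{thm:sharp}). This is our main result.
\item In the Schatten $p$-norm with $1<p<\infty$, it holds up to a positive angle that depends only on $p$. In the nuclear norm, it fails at arbitrarily small angles (Theorem \ref{thm:schatten} and Proposition \ref{prop:nuclear}).
\item For $n\ge5$, validity up to the angle $\pi$ characterizes the Frobenius norm (Theorem \ref{thm:rigid}).
\end{itemize}
No assumption is made on the rank or the conditioning of $C$. In Section \ref{sec:algorithm} we derive a dimension-free rate for Riemannian subgradient descent in the spectral norm.

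\section{Related work}

Weak-quasi-convexity was used by Hardt, Ma and Recht \cite{HMR} to analyze gradient descent on a non-convex problem. Geodesic versions are known for the symmetric eigenvalue problem \cite{AV2} and for the polar factor \cite{AV}, and related alignment conditions on the sphere are studied in \cite{WZD}. The closest work to ours is \cite{AV}. Its proof relies on the fact that $\|C-X\|_F^2$ is an affine function of $X\in\mathbb O(n)$, which allows the rotation planes to be treated one at a time. In other norms the planes interact. The examples that make $\rho_*$ sharp use more and more of them.

For general norms, the work on \eqref{eq:problem} that we know of is mainly concerned with identifying the minimizers. Besides \cite{FH}, we mention Aiken, Erdos and Goldstein \cite{AEG}, who treat Schatten norms of operators by differential calculus.

Another line of work studies the intrinsic distance $\|\log(U^*V)\|$ between two unitary matrices. It is convex along geodesics up to the angle $\pi/2$. This was proved for balls of even Schatten norms in \cite{ALR} and, with the optimal region, for all unitarily invariant norms by Larotonda and Miglioli \cite{LM}; see also \cite{La}. There both points lie in the group, and one angle serves all norms. In \eqref{eq:problem} the matrix $C$ is arbitrary, and no positive angle serves all norms. We are not aware of an earlier result of the type \eqref{eq:AV}, uniform in $C$, for any norm other than the Frobenius norm.

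The technique of proving matrix inequalities through positive semidefinite kernels and Schur products is well established; see Bhatia and Parthasarathy \cite{BP}. Our lower and upper bounds for the spectral norm both follow this pattern.

\section{Geometry of the residual}

\paragraph{Notation:} We write $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. Matrices carry the inner product $\ip XY=\Tr(X^*Y)$, which also defines the Riemannian metric of $\mathbb O(n)$. A scalar added to a matrix stands for a multiple of the identity.

Fix any polar decomposition $C=X_*A$. Let $X=X_*e^{\Omega}$, with $\Omega$ skew-symmetric and $r=\|\Omega\|_{\op}<\pi$. We call $r$ the \emph{angle} of $X$. We have $-\log_X(X_*)=X\Omega$.

Let $f(X)=\|C-X\|^q$ with $q\ge1$. This is a convex function on $\R^{n\times n}$. A \emph{Riemannian subgradient} $G$ at $X$ is the projection of one of its subgradients onto the tangent space at $X$.

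\begin{definition}
The function $f$ is \emph{weakly-quasi-convex at $X$ with constant $a>0$} if every Riemannian subgradient $G$ at $X$ satisfies
\[
\ip{G}{-\log_X(X_*)}\ge a\,\big(f(X)-f(X_*)\big).
\]
\end{definition}

Put $F(t)=f(X_*e^{t\Omega})$. The subgradient inequality gives $F'(1-)\le\ip G{X\Omega}\le F'(1+)$. To prove weak-quasi-convexity, it therefore suffices to show
\begin{equation}\label{eq:goal}
F'(1-)\ge a\,\big(F(1)-F(0)\big).
\end{equation}
Conversely, suppose that the Lipschitz function $F$ is not nondecreasing on $[0,1]$. Then its derivative is negative somewhere, and at that point of the geodesic weak-quasi-convexity fails for every constant.

By unitary invariance, $F(t)=\|M_t\|^q$, where
\[
M_t=A-U_t,\qquad U_t=e^{itH},\qquad H=-i\Omega .
\]
From now on, $A\succeq0$ and $H$ may be any complex Hermitian matrices. A complex example yields a real one of twice the size, in which each singular value is repeated twice.

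\paragraph{A Hermitian model:} For a square matrix $Z$, let $\re Z=(Z+Z^*)/2$, $\im Z=(Z-Z^*)/(2i)$ and
\[
\widehat Z=\begin{bmatrix}\re Z&\im Z\\ \im Z&-\re Z\end{bmatrix}.
\]
For $v=(v_+,v_-)$, put $x=v_+-iv_-$ and $y=v_++iv_-$. The unitary map $v\mapsto(y,x)/\sqrt2$ turns $\widehat Z$ into $\left[\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right]$. Hence the eigenvalues of $\widehat Z$ are the singular values of $Z$ and their negatives. Each singular triple $(\lambda,x,y)$, meaning $Zx=\lambda y$, $Z^*y=\lambda x$ and $|x|=|y|=1$, gives a unit eigenvector $v$.

At time $t$, set
\[
c=\cos\frac{tH}2,\qquad s=\sin\frac{tH}2,\qquad P=\begin{bmatrix}c\\s\end{bmatrix},\qquad Q=\begin{bmatrix}s\\-c\end{bmatrix}.
\]
The matrix $[P\ Q]$ is unitary, and with $D=\diag(A,-A)$ we have
\begin{equation}\label{eq:model}
\widehat M_t=D-PP^*+QQ^*=D-1+2QQ^* .
\end{equation}

\begin{lemma}\label{lem:var}
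Let $(\lambda,x,y)$ be a singular triple of $M_t$, let $v$ be the associated eigenvector, and put $u=P^*v$ and $w=Q^*v$. Then
\begin{gather}
(A+\lambda-1)v_-=-2su,\qquad (A+\lambda+1)v_-=-2cw,\label{eq:eig}\\
\ip{v}{\widehat M_t'\,v}=2\re\ip u{Hw},\label{eq:first}\\
\frac{d^2}{d\tau^2}\Big|_{\tau=t}\frac{|M_\tau x|^2+|M_\tau^*y|^2}{2}=2(1+\lambda)|Hu|^2+2(1-\lambda)|Hw|^2.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
We have $v_-=su-cw$. The second block row of $\widehat M_tv=\lambda v$ reads $(A+\lambda)v_-=-su-cw$. Subtracting and adding gives \eqref{eq:eig}.

From $P'=-QH/2$ and $Q'=PH/2$ we get $\widehat M_t'=PHQ^*+QHP^*$, which gives \eqref{eq:first}.

Since $Ax=U_tx+\lambda y$, the second derivative of $|M_\tau x|^2$ at $t$ is
\[
2\re\ip{Ax}{H^2U_tx}=2|Hx|^2+2\lambda\re\ip{Hy}{HU_tx}.
\]
That of $|M_\tau^*y|^2$ is the same with $|Hy|^2$ in place of $|Hx|^2$. Now \eqref{eq:second} follows from $(c+is)x=u+iw$ and $(c-is)y=u-iw$.
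\end{proof}

By Rellich's theorem \cite[Chapter II, \S6]{Kato}, the eigenvalues of $\widehat M_t$ can be labelled so that they are real analytic in $t$.

\section{Convexity-like properties in the spectral norm}

Define, by continuity at the removable singularities,
\[
m(h)=\frac h{\sin h},\qquad k(h)=\frac{\pi-2h\sin h}{\cos h}\qquad(|h|<\pi).
\]
The constant $\rho_*$ enters through the following lemma.

\begin{lemma}\label{lem:kernel}
The even function $k$ is strictly decreasing on $[0,\pi)$, and its only zero there is $\rho_*$.

Let $H$ be Hermitian with $\|H\|_{\op}<\pi$, and let $c=\cos(H/2)$ and $s=\sin(H/2)$. If $Y\succeq0$ and $\gamma\in\R$ satisfy $cYc-sYs\succeq-\gamma$, then for every vector $w$,
\[
4\re\ip{m(H)cw}{(Y+\gamma)cw}\ge\gamma\,\ip w{k(H)w}.
\]
\end{lemma}

\begin{proof}
For $|h|<\pi/2$ we have the classical integrals \cite[\S3.511]{GR}
\begin{equation}\label{eq:integrals}
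\int_0^\infty\frac{\cosh2h\sigma}{\cosh\pi\sigma}\,d\sigma=\frac{\sec h}2,\qquad
\int_0^\infty\frac{\sinh2h\sigma}{\sinh\pi\sigma}\,d\sigma=\frac{\tan h}2 .
\end{equation}
Integration by parts in the second gives
\[
h\tan h=\pi\int_0^\infty(\cosh2h\sigma-1)\frac{\cosh\pi\sigma}{\sinh^2\pi\sigma}\,d\sigma .
\]
Since $\pi-k(h)=2h\tan h-\pi(\sec h-1)$, we obtain
\begin{equation}\label{eq:levy}
k(h)=\pi-\int_0^\infty(\cosh2h\sigma-1)\,d\nu(\sigma),\qquad
d\nu=\frac{2\pi\,d\sigma}{\sinh^2\pi\sigma\,\cosh\pi\sigma}.
\end{equation}
Both sides are analytic for $|h|<3\pi/2$, so the identity holds on that interval. This proves the first claim.

For $h,h'\in(-\pi,\pi)$, put $h_\pm=(h\pm h')/2$ and
\[
K(h,h')=\cos h_-\,\frac{k(h_-)-k(h_+)}{2\sin h\sin h'}
=\cos h_-\int_0^\infty\frac{\sinh h\sigma}{\sin h}\,\frac{\sinh h'\sigma}{\sin h'}\,d\nu(\sigma).
\]
The second expression comes from \eqref{eq:levy}. It is a product of two positive semidefinite kernels, so $K$ is positive semidefinite. We claim that
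\begin{equation}\label{eq:kernel}
\frac{m(h)+m(h')}2=\frac{\pi}{4\cos\frac h2\cos\frac{h'}2}+K(h,h')\cos h_+ .
\end{equation}
After multiplication by $2\sin h\sin h'$, the left side becomes
\[
h\sin h'+h'\sin h=2h_+\sin h_+\cos h_--2h_-\sin h_-\cos h_+,
\]
and the right side becomes
\[
\pi(\cos h_--\cos h_+)+(\pi-2h_-\sin h_-)\cos h_+-(\pi-2h_+\sin h_+)\cos h_- .
\]
These agree, which proves \eqref{eq:kernel}. Let $\kappa(h)=K(h,h)=(\pi-k(h))/(2\sin^2h)$. Taking $h'=h$ in \eqref{eq:kernel} gives
\begin{equation}\label{eq:diag}
4\cos^2\tfrac h2\,\big(m(h)-\kappa(h)\big)=\pi-2\kappa(h)\sin^2h=k(h).
\end{equation}

Now work in an eigenbasis of $H$, with eigenvalues $h_j$. The matrix $cYc-sYs$ has entries $Y_{jl}\cos\frac{h_j+h_l}2$. By \eqref{eq:kernel} and the Schur product theorem,
\[
\re\big(m(H)Y\big)=\frac\pi4\,c^{-1}Yc^{-1}+\big[K(h_j,h_l)\big]\circ(cYc-sYs)\succeq-\gamma\,\kappa(H).
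\]
Add $\gamma\,m(H)$, evaluate at the vector $cw$, and use \eqref{eq:diag}.
\end{proof}

To apply the lemma, we take for $Y$ a fractional linear function of $A$.

\begin{proposition}\label{prop:first}
In Lemma \ref{lem:var}, suppose that $\lambda=\|M_t\|_{\op}$ and $\|tH\|_{\op}<\pi$. Then
\[
t\,\ip v{\widehat M_t'\,v}\ge\frac{\lambda-1}{\lambda+1}\,\ip w{k(tH)w}.
\]
\end{proposition}

\begin{proof}
For $\mu>0$, let $Y_\mu=2/\mu-2(\mu+A)^{-1}\succeq0$. If $\mu>\lambda+1$, then \eqref{eq:model} gives $\mu-D\succ2QQ^*$. Hence $2Q^*(\mu-D)^{-1}Q\preceq1$, that is,
\[
2s(\mu-A)^{-1}s+2c(\mu+A)^{-1}c\preceq1 .
\]
Since $(\mu-A)^{-1}+(\mu+A)^{-1}\succeq2/\mu$, we have $2(\mu-A)^{-1}\succeq2/\mu+Y_\mu$. It follows that $cY_\mu c-sY_\mu s\succeq2/\mu-1$. Letting $\mu\downarrow\lambda+1$, we get
\[
cYc-sYs\succeq-\gamma,\qquad\text{where } Y=Y_{\lambda+1},\quad\gamma=\frac{\lambda-1}{\lambda+1}.
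\]
Moreover $Y+\gamma=(A+\lambda-1)(A+\lambda+1)^{-1}$, so \eqref{eq:eig} gives $su=(Y+\gamma)cw$. From $tH=2m(tH)sc$ and \eqref{eq:first},
\[
t\,\ip v{\widehat M_t'\,v}=4\re\ip{m(tH)cw}{(Y+\gamma)cw}.
\]
Lemma \ref{lem:kernel}, applied to $tH$, finishes the proof.
\end{proof}

This bound is useful when $\lambda\ge1$, which is exactly when the last term of \eqref{eq:second} has the wrong sign. The next proof plays the two against each other.

\begin{theorem}[Weak-quasi-convexity in the spectral norm]\label{thm:spectral}
For every $n$ and every $C\in\R^{n\times n}$, the function $f(X)=\|C-X\|_{\op}^2$ is weakly-quasi-convex at each $X$ of angle $r<\rho_*$, with constant
\[
a(r)=\exp\left(-\int_0^r\frac{2h\cos h}{\pi-2h\sin h}\,dh\right)>0 .
\]
\end{theorem}

\begin{proof}
Let $\lambda(t)=\|M_t\|_{\op}$, $F=\lambda^2$ and $d(t)=F'(t+)$. The function $\lambda$ is a maximum of finitely many analytic functions. So $F$ is analytic on $[0,1]$ except at finitely many breakpoints, where $d$ can only jump upwards.

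Fix $t\in(0,1)$ and a singular triple for $\lambda(t)$. The function differentiated in \eqref{eq:second} lies below $F$ and touches it at $t$. Therefore, away from the breakpoints,
\begin{equation}\label{eq:Fpp}
F''(t)\ge-2r^2\max(\lambda-1,0)\,|w|^2 .
\end{equation}
Likewise $\lambda'(t+)\ge\ip v{\widehat M_t'v}$. If $\lambda(t)\ge1$, Proposition \ref{prop:first} and the monotonicity of $k$ give
\begin{equation}\label{eq:Fp}
t\,d(t)\ge\frac{2\lambda}{\lambda+1}(\lambda-1)k(tr)|w|^2\ge(\lambda-1)k(tr)|w|^2\ge0 .
\end{equation}

We also have $d(t)\ge0$ when $\lambda(t)<1$. Indeed, let $t_0$ be the last time in $(0,t)$ at which $\lambda\ge1$, or $t_0=0$ if there is none. Then $d(t_0)\ge0$, by \eqref{eq:Fp} in the first case and by the Fan--Hoffman theorem in the second. By \eqref{eq:Fpp}, $F$ is convex on $[t_0,t]$, so $d(t)\ge d(t_0)$.

Whatever the value of $\lambda(t)$, we conclude that away from the breakpoints
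\[
d'(t)\ge-\frac{2r^2t}{k(tr)}\,d(t).
\]
Since $a(r)=\exp(-\int_0^r2h/k(h)\,dh)$, the function $d(t)/a(tr)$ is nondecreasing. Hence $d(t)\le d(t)/a(tr)\le F'(1-)/a(r)$. Integrating over $[0,1]$ gives \eqref{eq:goal}.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\rho_*<r<\pi$. For all sufficiently large $n$, there are a symmetric positive definite $C\in\R^{n\times n}$, a skew-symmetric $\Omega$ with $\|\Omega\|_{\op}=r$, and $t\in(0,1)$ such that
\[
\|C-e^{t\Omega}\|_{\op}>\|C-e^{\Omega}\|_{\op}.
\]
\end{theorem}

\begin{proof}
Put $h_0=r$, $h_1=\pi-r$ and $\beta=\sec h_1=-\sec r>0$. At $t=1$, the function $\beta(\cos tr-\cos\frac{t\pi}2)$ has value $-1$ and derivative $\beta(\frac\pi2-r\sin r)$. This derivative is positive because $r>\rho_*$. We can thus fix $t\in(0,1)$ with
\begin{equation}\label{eq:choice}
\beta\left(\cos tr-\cos\frac{t\pi}2\right)<-1 .
\end{equation}

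\emph{Step 1: a Gram matrix.} Extend $h_1$ to a sequence $h_1,h_2,\dots$ of distinct points of $(-\pi/2,\pi/2)$ that converges to $0$. Consider the functions $e^{h_j\sigma}$, $j\ge1$, in $L^2(\R,\omega)$, where $d\omega=d\sigma/\cosh\pi\sigma$. They are linearly independent. Their span is dense: if $\phi$ is orthogonal to all of them, then $\int e^{h\sigma}\phi\,d\omega$ vanishes on the strip $|\re h|<\pi/2$ by analyticity, and so $\phi=0$ by Fourier uniqueness. By \eqref{eq:integrals}, the Gram matrix of the first $N$ functions is
\[
\Sigma=\Big[\sec\frac{h_j+h_l}2\Big]_{j,l=1}^N\succ0 .
\]
Let $b=\Sigma e_1$ be its first column, so that $b_1=\beta$. We claim that
\begin{equation}\label{eq:limit}
q_N:=\sum_{j,l=1}^Nb_jb_l\,(\Sigma^{-1})_{jl}\cos\frac{t(h_j+h_l)}2\ \longrightarrow\ \beta\cos\frac{t\pi}2\qquad(N\to\infty).
\end{equation}
To see this, define
\[
\phi(\sigma)=\frac{e^{h_1(\sigma-it/2)}\cosh\pi\sigma}{\cosh\pi(\sigma-it/2)}\in L^2(\R,\omega).
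\]
The function $\cosh\pi\sigma$ has no zero in $|\im\sigma|\le t/2$, and the integrands below decay exponentially. Shifting the contour by $it/2$ gives
\begin{gather*}
\int e^{h_j\sigma}\phi\,d\omega=e^{ith_j/2}\,b_j=:z_j,\\
\re\int\phi^2\,d\omega=\re\int_\R e^{2h_1\sigma}\,\frac{\cosh\pi(\sigma+it/2)}{\cosh^2\pi\sigma}\,d\sigma=\beta\cos\frac{t\pi}2 .
\end{gather*}
The orthogonal projection of $\phi$ onto the span of the first $N$ functions is $\phi_N=\sum_j(\Sigma^{-1}z)_je^{h_j\sigma}$. It satisfies $\re\int\phi_N^2\,d\omega=\re(z^T\Sigma^{-1}z)=q_N$. Since $\phi_N\to\phi$ in $L^2$, \eqref{eq:limit} follows.

\emph{Step 2: a linearized example.} For $L>0$, let $H=\diag(h_0,h_1,\dots,h_N)$ and
\[
B=\begin{bmatrix}\beta&Le_1^T\\Le_1&L^2\Sigma^{-1}\end{bmatrix},\qquad
B_\tau=\Big[B_{jl}\cos\frac{\tau(h_j+h_l)}2\Big]_{j,l=0}^N .
\]
We have $B\succeq0$, because the Schur complement $\beta-e_1^T\Sigma e_1$ is zero. Let $c$ and $s$ be the diagonal matrices with entries $\cos(h_j/2)$ and $\sin(h_j/2)$ for $1\le j\le N$. Since $h_0+h_1=\pi$,
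\[
B_1=\diag\big(-1,\ L^2(c\Sigma^{-1}c-s\Sigma^{-1}s)\big).
\]
All entries of $c\Sigma c-s\Sigma s$ equal $1$, so $T=c^{-1}s$ satisfies $T\Sigma T\preceq\Sigma$. This says that $\|\Sigma^{-1/2}T\Sigma^{1/2}\|_{\op}\le1$, which is also equivalent to $T\Sigma^{-1}T\preceq\Sigma^{-1}$. The second block of $B_1$ is therefore positive semidefinite, and $\lambda_{\min}(B_1)=-1$.

On the other hand, the vector $\xi=(1,-b/L)$ satisfies
\[
\xi^TB_t\,\xi=\beta\cos tr-2\beta\cos\frac{t\pi}2+q_N .
\]
By \eqref{eq:choice} and \eqref{eq:limit}, this is less than $-1$ for some $N$. It does not depend on $L$, and $|\xi|\to1$ as $L\to\infty$. For large $L$ we obtain $\lambda_{\min}(B_t)<\lambda_{\min}(B_1)$.

\emph{Step 3: back to the spectral norm.} Conjugation by $e^{i\tau H/2}$ turns $\re(Be^{i\tau H})$ into $B_\tau$. Hence
\[
\|\varepsilon B-e^{i\tau H}\|_{\op}^2=1-2\varepsilon\lambda_{\min}(B_\tau)+O(\varepsilon^2).
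\]
For small $\varepsilon>0$, this is larger at $\tau=t$ than at $\tau=1$. Now take
\[
C=\diag(\varepsilon B,\varepsilon B)+\delta,\qquad\Omega=\begin{bmatrix}0&-H\\H&0\end{bmatrix},
\]
with $\delta>0$ small. For larger $n$, append an identity block to $C$ and a zero block to $\Omega$.
\end{proof}

\begin{remark}
The threshold comes from the geodesics, and not from spurious local minima. For $\|H\|_{\op}<\pi$, replace $tH$ by the curve $H_t$ with $\tan(H_t/2)=t\tan(H/2)$, which is a straight line in Cayley coordinates. Then $tH_t'=\sin H_t$, and the last display in the proof of Proposition \ref{prop:first} becomes
\[
t\,\ip v{\widehat M_t'\,v}=4\ip{cw}{(A+\lambda-1)(A+\lambda+1)^{-1}cw}.
\]
This is nonnegative, since $\lambda\ge\|A-1\|_{\op}$ by the Fan--Hoffman theorem. So the spectral residual is nondecreasing along these curves for every angle below $\pi$. For $n\le3$ there is only one rotation plane, and these curves are reparametrized geodesics.
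\end{remark}

\section{Convexity-like properties in other norms}

\begin{theorem}[Schatten norms]\label{thm:schatten}
For each $1<p<\infty$ there are $r_p,a_p>0$, depending only on $p$, with the following property. For every $n$ and every $C\in\R^{n\times n}$, the function $f(X)=\|C-X\|_{S_p}^p$ is weakly-quasi-convex with constant $a_p$ at each $X$ of angle $r\le r_p$. For $p\ge2$, one can take $r_p=1/(3p)$ and $a_p=1/2$.
\end{theorem}

\begin{proof}
The case $p=2$ follows from \eqref{eq:AV}. For the other cases, let $(e_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_j$. Put $b_j=\alpha_j-1$ and $\hat e_j=(e_j,0)$. For a function $\varphi$ of a real variable $\lambda$, write $\E_j\varphi(\lambda)=\ip{\hat e_j}{\varphi(\widehat M_t)\hat e_j}$. By \eqref{eq:model},
\[
z_j:=(\widehat M_t-b_j)\hat e_j=2QQ^*\hat e_j=\big((1-\cos tH)e_j,\ -\sin(tH)\,e_j\big).
\]
Consequently
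\begin{equation}\label{eq:moments}
\E_j(\lambda-b_j)^2=|z_j|^2,\qquad\E_j(\lambda-b_j)=\tfrac12|z_j|^2,\qquad\E_j\lambda^2=b_j^2+\alpha_j|z_j|^2 .
\end{equation}
In the coordinates $(y,x)/\sqrt2$, the vector $\hat e_j$ is $(e_j,e_j)/\sqrt2$. This gives
\begin{equation}\label{eq:gap}
F(t)-F(0)=\sum_j\big(\E_j|\lambda|^p-|b_j|^p\big).
\end{equation}

\medskip\noindent\textbf{The case $p>2$.} The function $F$ is $C^2$ by Rellich's theorem. We will prove that
\begin{equation}\label{eq:sturm}
F''\ge-8p^2r^2\,\big(F-F(0)\big).
\end{equation}
This suffices. For $r\le1/(3p)$, the function $\Phi=F-F(0)\ge0$ then satisfies $\Phi''+\Phi\ge0$. So $\Phi'(t)\sin t-\Phi(t)\cos t$ is nondecreasing on $[0,1]$ and vanishes at $0$. Hence $\Phi'(1)\ge\cot(1)\,\Phi(1)\ge\Phi(1)/2$.

Let $(\sigma_i,x_i,y_i)$ be the triples of a singular value decomposition of $M_t$. By convexity of $\xi\mapsto\xi^{p/2}$,
\begin{align*}
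F(\tau)&\ge\frac12\sum_i\big(|M_\tau x_i|^p+|M_\tau^*y_i|^p\big)\\
&\ge F(t)+\frac p2\sum_i\sigma_i^{p-2}\Big(\frac{|M_\tau x_i|^2+|M_\tau^*y_i|^2}2-\sigma_i^2\Big),
\end{align*}
with equality at $\tau=t$. So \eqref{eq:second} gives $F''(t)\ge p\sum_i\sigma_i^{p-2}(1-\sigma_i)|Hw_i|^2$.

Define $\chi(\lambda)=\min(\lambda,1)\lambda^{p/2-1}$ for $\lambda>0$, and $\chi(\lambda)=0$ otherwise. Then $\sigma^{p-2}(1-\sigma)\ge\chi(\sigma)^2(1-\sigma)$ for $\sigma\ge0$. Also $1-\widehat M_t=2PP^*-D\succeq-\diag(A,0)$. Therefore
\begin{align*}
F''(t)&\ge p\Tr\big(HQ^*\chi(\widehat M_t)(1-\widehat M_t)\chi(\widehat M_t)QH\big)\\
&\ge-pr^2\sum_j\alpha_j|Q^*\chi(\widehat M_t)\hat e_j|^2 .
\end{align*}
Since $|Q^*\hat e_j|=|z_j|/2$,
\[
|Q^*\chi(\widehat M_t)\hat e_j|^2\le\E_j\big[\tfrac12\chi(b_j)^2(\lambda-b_j)^2+2(\chi(\lambda)-\chi(b_j))^2\big].
\]
For $\lambda\in\R$, $\alpha\ge0$ and $b=\alpha-1$, put
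\[
\Delta=|\lambda|^p-|b|^p-\tfrac p2|b|^{p-2}(\lambda^2-b^2)\ge0 .
\]
We claim that
\begin{equation}\label{eq:scalar}
\alpha\big[\tfrac12\chi(b)^2(\lambda-b)^2+2(\chi(\lambda)-\chi(b))^2\big]\le8p\big[\tfrac p2|b|^{p-2}\alpha(\lambda-b)^2+\Delta\big].
\end{equation}
For $\alpha=\alpha_j$, \eqref{eq:moments} shows that the bracket on the right has mean $\E_j|\lambda|^p-|b_j|^p$. So \eqref{eq:scalar} and \eqref{eq:gap} imply \eqref{eq:sturm}.

To prove \eqref{eq:scalar}, note that $\chi$ is nondecreasing, $\chi(\xi)^2\le|\xi|^{p-2}$ and $\chi'(\xi)^2\le\frac{p^2}4|\xi|^{p-2}$. If $|\lambda|^{p-2}\le e^2|b|^{p-2}$, the left side is at most $\frac12(1+e^2p^2)|b|^{p-2}\alpha(\lambda-b)^2$, and $1+e^2p^2\le8p^2$. Otherwise $\zeta=(p-2)\log|\lambda/b|>2$, and
\[
\frac{\Delta}{|\lambda|^p}=1-e^{-\zeta}\Big(1+\frac{p-2}2\Big(1-\frac{b^2}{\lambda^2}\Big)\Big)\ge1-e^{-\zeta}(1+\zeta)\ge\frac12 .
\]
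(For $b=0$ the ratio is $1$.) In this case
\[
2\alpha(\chi(\lambda)-\chi(b))^2\le2(1+|\lambda|)\chi(|\lambda|)^2\le4|\lambda|^p\le8\Delta,
\]
and the first term on the left of \eqref{eq:scalar} is bounded by the first term on the right.

\medskip\noindent\textbf{The case $1<p<2$.} Fix $t=1$, drop the index $t$, and assume $r\le1$. The constants in $\lesssim$ and $\gtrsim$ depend only on $p$. Let $g(\lambda)=\operatorname{sign}(\lambda)|\lambda|^{p-1}$. We apply odd functions to matrices through their singular values, so that $\widehat{g(Z)}=g(\widehat Z)$. Define
\[
\mathcal B(Y,Z)=\tfrac12\re\ip{AY+YA}Z=\sum_j\alpha_j\re\ip{\widehat Y\hat e_j}{\widehat Z\hat e_j}.
\]
We have $F'(1)=p\re\ip{g(M)}{-iHU}$ and $U^*=A-M^*$. The matrices $M^*g(M)$, $g(M)M^*$ and $Ag(A-1)$ are Hermitian, so their real inner products with $iH$ vanish. With $Z=U-1-iH$, it follows that
\begin{equation}\label{eq:split}
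\frac{F'(1)}p=\mathcal B\big(g(M)-g(A-1),-iH\big)=\mathcal D+\mathcal B\big(g(M)-g(A-1),Z\big),
\end{equation}
where
\[
\mathcal D=\mathcal B\big(g(M)-g(A-1),1-U\big)=\sum_j\alpha_j\E_j\big[(g(\lambda)-g(b_j))(\lambda-b_j)\big].
\]
We compare each term with
\[
\mathcal S=\sum_j\psi(\alpha_j)|He_j|^2,\qquad\psi(\alpha)=\alpha(1+\alpha)^{p-2}.
\]

\emph{Step 1: $\mathcal D\gtrsim\mathcal S$.} Let $L_j=(\widehat M^2+(1+\alpha_j)^2)^{1-p/2}$. Since $g'(\xi)=(p-1)|\xi|^{p-2}$, the $j$th term of $\mathcal D$ is at least $(p-1)\alpha_j\ip{z_j}{L_j^{-1}z_j}$. Let $\tilde z_j$ be the orthogonal projection of $z_j$ onto the span of the vectors $(0,e_l)$ with $\alpha_l\le\alpha_j$. Then $|\widehat M\tilde z_j|\le(1+\alpha_j)|\tilde z_j|$, so Jensen's inequality gives $\ip{\tilde z_j}{L_j\tilde z_j}\le2(1+\alpha_j)^{2-p}|\tilde z_j|^2$. By Cauchy--Schwarz, $|\tilde z_j|^4\le\ip{\tilde z_j}{L_j\tilde z_j}\ip{z_j}{L_j^{-1}z_j}$. Hence
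\[
\mathcal D\gtrsim\sum_j\psi(\alpha_j)\sum_{l:\,\alpha_l\le\alpha_j}|\ip{e_l}{\sin(H)e_j}|^2\ge\frac12\sum_j\psi(\alpha_j)|\sin(H)e_j|^2\gtrsim\mathcal S .
\]
The middle inequality holds because $\psi$ is increasing and $\sin H$ is Hermitian.

\emph{Step 2: the error term.} For $0<\delta\le1/2$, write $g=g_1+g_2$ with $g_2(\lambda)=\lambda\max(|\lambda|,\delta)^{p-2}$. The function $g_2$ is odd, $\delta^{p-2}$-Lipschitz, and concave on $[0,\infty)$. The Lipschitz bound for $\alpha_j\le2$ and concavity for $\alpha_j>2$ give
\[
|g_2(\lambda)-g_2(b_j)|\lesssim\delta^{p-2}(1+\alpha_j)^{p-2}|\lambda-b_j| .
\]
Since $|z_j|\le|He_j|$ and $|\widehat Z\hat e_j|\le r|He_j|$,
\[
\big|\mathcal B\big(g_2(M)-g_2(A-1),Z\big)\big|\lesssim r\delta^{p-2}\mathcal S .
\]

The function $g_1$ vanishes outside $[-\delta,\delta]$ and is bounded by $\delta^{p-1}$. Let $V$ be either $U$ or the identity. In a singular value decomposition of $A-V$, consider the triples $(\sigma_i,x_i,y_i)$ with $\sigma_i\le\delta$. We have $Vx_i=Ax_i-\sigma_iy_i$ and $V^*y_i=Ay_i-\sigma_ix_i$, and $V$ commutes with $H$. Hence
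\[
|Hx_i|+|Hy_i|\le2\big(|HAx_i|+|HAy_i|\big).
\]
The same relations show that $1+A$ has norm at most $3$ on the span of the $x_i$, and on that of the $y_i$. As $Z=HZ_0H$ with $\|Z_0\|_{\op}\le1/2$,
\begin{align*}
|\mathcal B(g_1(A-V),Z)|&\lesssim\delta^{p-1}\sum_i\big(|HAx_i|^2+|HAy_i|^2\big)\\
&\lesssim\delta^{p-1}\|HA(1+A)^{-1}\|_F^2\le\delta^{p-1}\mathcal S .
\end{align*}
So the last term of \eqref{eq:split} is $\lesssim(\delta^{p-1}+r\delta^{p-2})\mathcal D$ in absolute value. Choosing first $\delta$ and then $r_p$ small, we get $F'(1)\ge p\mathcal D/2$.

\emph{Step 3: $F(1)-F(0)\lesssim\mathcal D$.} We bound the terms of \eqref{eq:gap} using \eqref{eq:moments}. If $\alpha_j\le1/2$, then $|b_j|\ge1/2$, and concavity gives
\[
\E_j|\lambda|^p-|b_j|^p\le(b_j^2+\alpha_j|z_j|^2)^{p/2}-|b_j|^p\lesssim\psi(\alpha_j)|He_j|^2 .
\]
If $\alpha_j>1/2$, then $|g(b_j)|\le3\psi(\alpha_j)$, and $|\lambda|^p-|b|^p\le pg(\lambda)(\lambda-b)$ gives
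\[
\E_j|\lambda|^p-|b_j|^p\le2p\alpha_j\E_j\big[(g(\lambda)-g(b_j))(\lambda-b_j)\big]+\tfrac p2|g(b_j)|\,|He_j|^2 .
\]
Summing, $F(1)-F(0)\lesssim\mathcal S+\mathcal D\lesssim\mathcal D$. Together with Step 2, this proves \eqref{eq:goal}.
\end{proof}

The remaining Schatten norm behaves differently.

\begin{proposition}[Nuclear norm]\label{prop:nuclear}
For every $0<r\le\pi/3$, there are a positive semidefinite $C\in\R^{4\times4}$ and a skew-symmetric $\Omega$ with $\|\Omega\|_{\op}=r$ such that $\|C-e^{t\Omega}\|_{S_1}$ is not nondecreasing on $[0,1]$.
\end{proposition}

\begin{proof}
It suffices to give a complex $2\times2$ example. Choose $\theta\in(0,1)$ with $\theta\sin r=(1-\theta)\sin(r/2)$. Let $\xi=(\sqrt\theta,\sqrt{1-\theta})$, $A=2\xi\xi^T$ and $H=\diag(r,-r/2)$. With $z(t)=\theta e^{itr}+(1-\theta)e^{-itr/2}$,
\[
\|M_t\|_{S_1}^2=\|M_t\|_F^2+2|\det M_t|=4+2\big(|1-2z(t)|+\re(1-2z(t))\big).
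\]
This equals $4$ if $z(t)$ is real and at least $1/2$, and exceeds $4$ otherwise. The first case occurs at $t=0$ and at $t=1$, but $\im z$ does not vanish identically on $[0,1]$.
\end{proof}

We finish by showing that the full range of angles in \eqref{eq:AV} singles out one norm.

\begin{theorem}[Characterization of the Frobenius norm]\label{thm:rigid}
Let $n\ge5$ and let $\|\cdot\|$ be a unitarily invariant norm on $\R^{n\times n}$. The function $t\mapsto\|A-e^{t\Omega}\|$ is nondecreasing on $[0,1]$ for all $A\succ0$ and all skew-symmetric $\Omega$ with $\|\Omega\|_{\op}<\pi$ if and only if $\|\cdot\|$ is a multiple of $\|\cdot\|_F$.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:AV}. For necessity, note that monotonicity extends to $\|\Omega\|_{\op}=\pi$ by continuity.

Let $\varphi(\lambda)=\|\diag\lambda\|$. Take a point $\lambda$ with distinct entries greater than $1$ at which $\varphi$ has a gradient $g$. Then the norm is differentiable at $\Lambda=\diag\lambda$, with gradient $\diag g$ \cite{Lewis}. For distinct indices $i,j,k,l$, define in terms of the standard basis
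\[
\Theta_\pm=\tfrac12\big[(e_i\pm e_k)(e_j\pm e_l)^T-(e_j\pm e_l)(e_i\pm e_k)^T\big].
\]
These matrices generate unit speed rotations in two orthogonal planes. Put $A=\Lambda+e^{\pi\Theta_+}\succ0$ and $\Omega=\pi\Theta_++\varepsilon\Theta_-$. Then
\[
M=A-e^\Omega=\Lambda-\varepsilon\Theta_-+O(\varepsilon^2).
\]
Let $W$ be a subgradient of the norm at $M$. As $\varepsilon\to0$ we have $W\to\diag g$, and monotonicity gives
\begin{equation}\label{eq:sign}
0\le-\ip W{\Omega e^\Omega}=\pi\ip W{\Theta_+}+o(\varepsilon).
\end{equation}

By orthogonal invariance, $M^TW$ and $WM^T$ are symmetric. Adding these two relations gives
\[
M_{\rm s}W_{\rm a}+W_{\rm a}M_{\rm s}=M_{\rm a}W_{\rm s}+W_{\rm s}M_{\rm a},
\]
where the subscripts denote symmetric and antisymmetric parts. Therefore
\[
W_{\rm a}=-\varepsilon\,L\circ\Theta_-+o(\varepsilon),\qquad L_{ij}=\frac{g_i+g_j}{\lambda_i+\lambda_j}.
\]
Since \eqref{eq:sign} holds for both signs of $\varepsilon$, we get $\ip{L\circ\Theta_-}{\Theta_+}=0$. This reads $L_{ij}-L_{kj}=L_{il}-L_{kl}$. So $d_{ik}:=L_{ij}-L_{kj}$ does not depend on $j\notin\{i,k\}$.

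By the definition of $L$,
\[
g_i-g_k=d_{ik}(\lambda_i+\lambda_j)+L_{kj}(\lambda_i-\lambda_k).
\]
Subtracting the same identity with $l$ in place of $j$ gives
\[
\frac{d_{ik}}{\lambda_i-\lambda_k}=-\frac{d_{jl}}{\lambda_j-\lambda_l}.
\]
Thus this ratio, which depends only on an unordered pair, changes sign between disjoint pairs. For $n\ge5$, every pair lies on a cycle of five consecutively disjoint pairs, such as $\{1,2\},\{3,4\},\{5,1\},\{2,3\},\{4,5\}$. Hence all $d_{ik}$ vanish. The off-diagonal entries of $L$ are then equal, so $g$ is a multiple of $\lambda$.

By homogeneity, the gradient of $\varphi$ is radial almost everywhere in the positive orthant. The locally Lipschitz function $\varphi(\lambda)/|\lambda|$ therefore has zero gradient almost everywhere there, and is constant.
\end{proof}

Some lower bound on $n$ is necessary. By the remark after Theorem \ref{thm:sharp}, the spectral norm has the same monotonicity property when $n\le3$.

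\section{Convergence of Riemannian subgradient descent}\label{sec:algorithm}

Theorem \ref{thm:spectral} is enough to carry out the classical analysis of the normalized subgradient method, although $f(X)=\|C-X\|_{\op}^2$ is neither smooth nor geodesically convex. The iteration is
\begin{equation}\label{eq:method}
X_{j+1}=\exp_{X_j}\big(-\eta\,G_j/\|G_j\|_F\big),
\end{equation}
where $G_j$ is any Riemannian subgradient at $X_j$. It stops if $G_j=0$.

\begin{theorem}
Let $\dist(X_0,X_*)\le d$ with $0<d<\rho_*$, and let $\eta=d/\sqrt N$. Then the iterates \eqref{eq:method} satisfy
\[
\min_{0\le j<N}\|C-X_j\|_{\op}-\|C-X_*\|_{\op}\le\frac{2d}{a(d)\sqrt N}.
\]
\end{theorem}

\begin{proof}
Let $\lambda_j=\|C-X_j\|_{\op}$ and $\lambda_*=\|C-X_*\|_{\op}$. Suppose that $\lambda_j-\lambda_*>2\eta/a(d)$ for all iterates with $j<N$. If $\dist(X_j,X_*)\le d$, then $X_j$ has angle at most $d$. Theorem \ref{thm:spectral} and the bound $\|G_j\|_F\le2\lambda_j$ give
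\[
\ip{G_j}{-\log_{X_j}(X_*)}\ge a(d)\lambda_j(\lambda_j-\lambda_*)>\eta\|G_j\|_F .
\]
In particular $G_j\ne0$. The matrix exponential does not increase the length of curves of skew-symmetric matrices, so
\[
\dist^2(X_{j+1},X_*)\le\Big\|\frac{\eta\,G_j}{\|G_j\|_F}+\log_{X_j}(X_*)\Big\|_F^2<\dist^2(X_j,X_*)-\eta^2 .
\]
By induction, $\dist^2(X_N,X_*)<d^2-N\eta^2=0$, which is impossible.
\end{proof}

This bound involves neither $n$ nor $C$. It describes the landscape, and is not meant to compete with the standard algorithms for the polar factor.

\section{Discussion}

All unitarily invariant norms agree that the polar factor is a nearest orthogonal matrix, but they do not agree on whether the geodesic towards it is a descent path. Over all dimensions, the largest angle up to which it always is one equals $\pi$ for the Frobenius norm, $\rho_*$ for the spectral norm and $0$ for the nuclear norm.

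For the other Schatten norms we have shown that this angle is positive, but we have not determined it. The bound $1/(3p)$ is unlikely to be of the right order. In view of Theorem \ref{thm:spectral}, one may ask whether $\rho_*$ works for every $p\ge2$. We also leave open the exact spectral threshold in a fixed dimension $n\ge4$, and the rate at which it tends to $\rho_*$.

\end{document}
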